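# Convex Formulations of ReLU Network Training Cannot Be Small: An Unconditional Size Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU network with weight decay is equivalent to a convex program with one block of variables per activation pattern. For $n$ samples with $d$ features and a bias, there are up to about $n^d$ patterns. We show that this size is essentially unavoidable, even for crude approximation, and we use no complexity assumption.

(i) On Gaussian data, for $d$ between a large constant and a small power of $n$, every semidefinite formulation with approximation ratio $n^{1/2-\epsilon}$ has size $n^{\Omega(\epsilon^2d)}$. A single ellipsoid attains ratio $\sqrt n$, so the exponent $1/2$ is sharp.

(ii) For every fixed $d$ and every constant ratio, the optimal worst-case size of a second-order cone formulation is $n^d$ up to logarithmic factors.

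Our main tool approximates a positive semidefinite matrix function, after a little noise, by a low-degree sum of squares with exponentially small error. It also shows that semidefinite relaxations of Max-Cut on $N$ vertices with ratio $1.005$ have size $2^{\Omega(\sqrt N)}$.

**Keywords:** neural networks, convex formulations, semidefinite lifts, Max-Cut

## 1 Introduction

A sufficiently wide two-layer ReLU network with weight decay can be trained by convex optimization. Pilanci and Ergen [2] gave an explicit second-order cone program for this task. It lists every activation pattern of the data, so its size is exponential in the dimension.

Much later work has looked for a smaller program. One can keep only some of the patterns [3, 5]. One can also relax the problem: Wang and Pilanci [1] used the semidefinite relaxation of Max-Cut to approximate the optimum within $\sqrt{\pi/2}$ when the two classes are negatively correlated. For quadratic activations, there is even an exact semidefinite program of polynomial size [6]. Earlier, Bach [4, Section 6] asked whether some tractable relaxation of ReLU networks keeps the $n^{-1/2}$ decay of their complexity on random labels.

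These works lead to one question: how small can a convex program be if it represents ReLU networks on a given data matrix, exactly or approximately? Our contributions are as follows.

- On Gaussian data, we determine the optimal size of a semidefinite formulation, up to a constant factor in the exponent, for all ratios between $1$ and $n^{1/2-\epsilon}$. We treat both relaxations and restrictions. This answers Bach's question negatively for semidefinite programs.
- On general data, we show that the program of [2] has the optimal size among second-order cone programs, up to logarithmic factors, in every fixed dimension.
- We give a short method for proving semidefinite lower bounds, which also applies to Max-Cut.

Table 1 summarizes the classification.

| Data | Programs | Ratio | Optimal size |
|---|---|---|---|
| any | semidefinite | $\sqrt n$ | at most $n+1$ |
| Gaussian | semidefinite | from $1$ to $n^{1/2-\epsilon}$ | $n^{\Theta_\epsilon(d)}$ |
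| worst case, $d$ fixed | second-order cone | any constant | $n^{d-o(1)}$ |

*Table 1. The upper bounds follow from known results. The lower bounds are proved here.*

### 1.1 Related work

Wang and Pilanci [1] state that weight-decay training is NP-hard to approximate within $\sqrt{84/83}$. Kim and Pilanci [3] obtain ratio $O(\sqrt{\log n})$ from randomly sampled patterns on Gaussian data with $n$ proportional to $d$. Our Gaussian result concerns larger samples. Related zonotope problems are W[1]-hard in the dimension [7, 8]. Periodic neurons, which we also use, are hard to learn with noise under lattice assumptions [9, 10]. All these hardness results are conditional.

Unconditional size bounds go back to Yannakakis [11], whose method was extended to semidefinite programs in [12, 13]. The work closest to our method is that of Lee, Raghavendra and Steurer [15]. They approximate a semidefinite factorization by a low-degree square and then restrict it at random, and we follow this plan. Their bounds are $2^{\Omega(N^{2/13})}$ for the exact cut polytope and quasi-polynomial for approximating constraint satisfaction problems. For linear programs, approximation bounds of the form $2^{N^{\Omega(1)}}$ are in [16].

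We replace the entropy argument of [15] by an iteration that alternates noise with the map $A\mapsto A-A^2$. Iterating this map alone is a classical way to write a positive operator as a sum of squares [20]. The test functional in Section 4 is an instance of pseudo-calibration [17], which was applied to linear programs in [18]. The estimate in Section 5 is in the spirit of Fawzi's use of hypercontractivity [19].

### 1.2 Overview of our results

Let $X\in\mathbb R^{n\times(d+1)}$ have rows $x_1,\dots,x_n$. As in [1], we consider networks of arbitrary width $m$,
$$
f(X;\Theta)=\sum_{i=1}^m(Xw_{1,i})_+w_{2,i},\qquad R(\Theta)=\tfrac12\big(\|W_1\|_F^2+\|w_2\|_2^2\big).
$$
By rescaling each neuron, the output vectors attainable with $R(\Theta)\le\tau$ form the set $\tau\mathcal B$, where
$$
\mathcal B=\operatorname{conv}\{\pm(Xu)_+:\|u\|_2\le1\}\subseteq\mathbb R^n .
$$
For every loss and every label vector, training is therefore an optimization over $\tau\geq0$ and $k\in\tau\mathcal B$. A convex formulation replaces $\mathcal B$ by a set $K$ with a conic description. For example, the max-margin problem with labels $y\in\{-1,1\}^n$ becomes
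$$
P_K(y)=\inf\{\tau\ge0:\text{ some }k\in\tau K\text{ has }y_ik_i\ge1\text{ for all }i\}.
$$
The true optimal value is $P(y)=P_{\mathcal B}(y)$.

**Definition 1.** A *semidefinite lift of size $S$* of $K$ is a representation $K=\pi(\mathcal C\cap\mathcal A)$. Here $\pi$ is an affine map, $\mathcal A$ is an affine subspace, and $\mathcal C$ is a product of positive semidefinite (PSD) cones whose orders sum to $S$. It is a *second-order cone lift* if all the orders are at most two.

Every linear or second-order cone program gives a second-order cone lift whose size is proportional to the total dimension of its cones. We study the following task.

`Approx-Formulation`

- Input: a data matrix $X$ and a ratio $r\ge1$.
- Goal: a lift of smallest size of some set $K$ with $\mathcal B\subseteq K\subseteq r\mathcal B$.

Write $S_{\rm sdp}(X,r)$ and $S_{\rm soc}(X,r)$ for the smallest sizes. The lift may depend on $X$ arbitrarily, with arbitrary real coefficients and unlimited preprocessing. As in [2], the labels enter only through the loss or the margin constraints. Some such condition is needed, since a program tailored to both $X$ and $y$ could simply store the answer.

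We call $X$ *Gaussian* if $x_i=(\xi_i,1)$ with independent $\xi_i\sim\mathcal N(0,I_d)$. The last coordinate supplies the biases.

**Theorem 1 (main results).**

- *Let $0<\epsilon<1/2$, $n\ge n_0(\epsilon)$ and $10^5\epsilon^{-2}\le d\le n^{\epsilon/20}$. With probability at least $1-1/n$, a Gaussian $X$ satisfies*
$$
n^{\epsilon^2d/10^5}\le S_{\rm sdp}(X,n^{1/2-\epsilon})\le S_{\rm sdp}(X,1)\le n^{d+2},\qquad S_{\rm sdp}(X,\sqrt n)\le n+1 .
$$
- *Fix $d\ge1$ and $r\ge1$. Every $X$ satisfies $S_{\rm soc}(X,1)=O(n^d)$. For infinitely many $n$, some $X$ satisfies*
$$
S_{\rm soc}(X,r)=\Omega\big(n^d/(\log n)^{6d^2+2}\big).
$$
- *Every semidefinite relaxation of Max-Cut on $N$ vertices with ratio $1.005$ has size $2^{\Omega(\sqrt N)}$.*

The upper bounds are in Proposition 1. The lower bounds are Theorems 3, 4 and 2, respectively.

## 2 Convex duality of ReLU networks and connections to factorizations

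The support function of $\mathcal B$ is
$$
h(\lambda)=\max_{\|u\|_2\le1}|\lambda^T(Xu)_+| .
$$
This is the function in the dual constraint of the training problem, which [1] identifies with the Hausdorff distance between two zonotopes. Summing the margin constraints gives
$$
P(y)\ge n/h(y). \tag{1}
$$
For uniformly random signs $y$, the contraction inequality [24, Theorem 4.12] gives
$$
\mathbb E\,h(y)\le2\,\mathbb E\|X^Ty\|_2\le2\|X\|_F. \tag{2}
$$

We first record the upper bounds.

**Proposition 1.** *Every $X$ satisfies $S_{\rm sdp}(X,1)\le4n^d(n+d+2)+1$ and $S_{\rm sdp}(X,\sqrt n)\le n+1$. For fixed $d$, it also satisfies $S_{\rm soc}(X,1)=O(n^d)$.*

Our lower bounds start from two standard facts. Part (a) is from [12, 13], and part (b) is a form of the rescaling in [14]. Appendix A includes their proofs.

**Lemma 1.**

(a) *Suppose that $K$ has a lift of size $S$. Take finitely many points $k_j\in K$ and finitely many affine functions $\ell_i$ that are nonnegative on $K$. Then $\ell_i(k_j)=\operatorname{tr}(A_iB_j)$ for PSD matrices of order at most $S+1$. For a second-order cone lift, these matrices have a common block-diagonal structure with blocks of order at most two.*

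(b) *Suppose that a finite matrix with entries in $[0,\Delta]$ has a PSD factorization of order $s$. Then it has one of order at most $s$ with $\operatorname{tr}A_i\le\Delta$ and $\operatorname{tr}B_j\le s$. Either index may play the role of $i$.*

We also use Fourier analysis on $\{-1,1\}^n$; see [23]. A matrix function has an expansion $F(y)=\sum_U\widehat F(U)y_U$, where $y_U=\prod_{i\in U}y_i$. Write $F^{\le t}$ for its part of degree at most $t$, and put $\|F\|_p=(\mathbb E\|F(y)\|_F^p)^{1/p}$.

The noise operator is $T_\rho F(y)=\mathbb E\,F(\sigma\odot y)$, where the $\sigma_i$ are independent signs of mean $\rho$. It multiplies $\widehat F(U)$ by $\rho^{|U|}$. Bonami's inequality and its dual state that
$$
\|F^{\le t}\|_4\le3^{t/2}\|F\|_2,\qquad\|F^{\le t}\|_2\le3^{t/2}\|F\|_{4/3}. \tag{3}
$$
The matrix case follows from the scalar case by Minkowski's inequality.

## 3 Smoothing and connections to Max-Cut

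A *matrix sum of squares of degree $2t$* is a finite sum $\sum_aL_a(y)^2$, where each $L_a$ is symmetric and has degree at most $t$. The next lemma is our main tool.

**Lemma 2 (smoothing).** *Let $A$ map $\{-1,1\}^n$ to symmetric $s\times s$ matrices with $0\preceq A(y)\preceq I$. Let $\gamma\in(0,1)$, and let $t,J\ge1$ be integers. Let $Q\subseteq[n]$ be a random set with $\Pr(U\subseteq Q)\le\theta^t$ whenever $|U|=t$. Let $A^Q$ be the conditional expectation of $T_{1-\gamma}A$ given the coordinates in $Q$.*

*Then there are matrix sums of squares $\Sigma^Q$ of degree $2t$, depending only on the coordinates in $Q$, such that*
$$
\mathbb E_Q\big\|(A^Q)^{\le2t}-\Sigma^Q\big\|_2\le3s\Big(\frac{14\theta J}{\gamma}\Big)^{t/2}+s\,4^{-J}.
$$

The proof is in Appendix B. Its idea is that $0\preceq G\preceq I$ implies $0\preceq G-G^2\preceq I/4$. If $G$ has just been smoothed by noise, then $G^2$ is the square of a function with small Fourier tails. We set this square aside, smooth the remainder, and repeat. The remainder shrinks geometrically, while the amounts of noise only add up.

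### 3.1 Negative result for Max-Cut

We first apply the lemma in its simplest setting.

**Theorem 2.** *Let $K\subseteq\mathbb R^{\binom N2}$ contain the indicator vectors of all cuts on $N$ vertices. Suppose that, for all nonnegative edge weights $\omega$, the value $\sup_{k\in K}\omega^Tk$ is at most $1.005$ times the maximum cut. Then every semidefinite lift of $K$ has size $2^{\Omega(\sqrt N)}$.*

A *pseudo-expectation of degree $2t$* is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $2t$ on the cube. It satisfies $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le t$. The following instance comes from the theorem of Grigoriev and Schoenebeck [21, 22] by a gadget.

**Lemma 3.** *For every large $m_0$, there is a quadratic form $\Psi$ with nonnegative coefficients in $m=\Theta(m_0)$ signs such that*
$$
\Psi(\mathbf 1)=68,\qquad\mathbb E\Psi=14,\qquad\min\Psi\ge4/3.
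$$
*Moreover, $\widetilde{\mathbb E}\Psi=0$ for some pseudo-expectation of degree $2t$ with $t=\Omega(m)$.*

We now prove Theorem 2. The function $68-\Psi$ is the cut function of a graph with nonnegative weights. Its maximum is at most $200/3$, and $1.005\cdot200/3=67$.

Let $C$ be a large integer constant, and choose $m=\Theta(\sqrt N)$ with $Cm^2\le N$. Form $m$ disjoint groups of $Cm$ vertices. Let $Q$ contain one uniformly random vertex from each group, and place the graph on $Q$. Its objective is at most $67$ on $K$. By Lemma 1,
$$
\Psi(y|_Q)-1=67\operatorname{tr}\big(A(y)B_Q\big),\qquad0\preceq A(y)\preceq I,\quad B_Q\succeq0,\quad\operatorname{tr}B_Q\le s,
$$
where $s=S+1$ and $S$ is the size of the lift.

Apply Lemma 2 with $\gamma=1/56$, $J=m$ and $\theta=1/(Cm)$. Since $t=\Omega(m)$, we can choose $C$ so that the error is at most $4s4^{-m}$.

The function $\Psi-14$ is homogeneous of degree two. Applying noise, conditional expectation and truncation to the factorization therefore gives
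$$
(1-\gamma)^2\Psi+14\big(1-(1-\gamma)^2\big)-1=67\operatorname{tr}\big((A^Q)^{\le2t}B_Q\big).
$$
The pseudo-expectation of the left side is at most $28\gamma-1=-1/2$.

On the right, $\operatorname{tr}(\Sigma^QB_Q)$ is a scalar sum of squares, so its pseudo-expectation is nonnegative. Cauchy–Schwarz gives $|\widetilde{\mathbb E}y_U|\le1$ for $|U|\le2t$. Hence $|\widetilde{\mathbb E}g|\le2^{m/2}\|g\|_2$ for every $g$ of degree at most $2t$. Averaging over $Q$, we obtain
$$
\tfrac12\le67\cdot2^{m/2}\cdot s\cdot4s4^{-m}.
$$
Thus $s=2^{\Omega(m)}$, which proves Theorem 2. ∎

## 4 Approximation with ratio $n^{1/2-\epsilon}$ on Gaussian datasets

A *relaxation* $K\supseteq\mathcal B$ certifies lower bounds on the training objective. A *restriction* $K\subseteq\mathcal B$ produces actual networks, as when activation patterns are subsampled. Small programs of both kinds fail.

**Theorem 3.** *Let $0<\epsilon<1/2$, $n\ge n_0(\epsilon)$ and $10^5\epsilon^{-2}\le d\le n^{\epsilon/20}$. With probability at least $1-1/n$ over a Gaussian $X$, the following holds for every $K$ with a semidefinite lift of size at most $S_0=n^{\epsilon^2d/10^5}$.*

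(a) *If $K\supseteq\mathcal B$, then all but a fraction $2n^{-\epsilon/20}$ of the labelings $y\in\{-1,1\}^n$ satisfy*
$$
P_K(y)<n^{3\epsilon/4}\qquad\text{and}\qquad P(y)\ge n^{1/2-\epsilon/4}.
$$

(b) *If $0\in K\subseteq\mathcal B$, then there is a network with $R(\Theta)\le n^{\epsilon/2}$ whose output $z=f(X;\Theta)$ has the following property. If $k\in\tau K$ and $\|k-z\|_2^2\le\|z\|_2^2/2$, then $\tau\ge n^{1/2-\epsilon/2}$.*

Since $K\subseteq r\mathcal B$ implies $P\le rP_K$, part (a) gives the first lower bound in Theorem 1.

Part (a) also shows that the Rademacher complexity $\mathbb E_y\sup_{k\in K}y^Tk/n$ of every such relaxation is at least $n^{-\epsilon}$. By (2), that of $\mathcal B$ is $O(\sqrt{d/n})$ with high probability. This is the negative answer to Bach's question for semidefinite programs.

Throughout this section, put
$$
q=n^{\epsilon/20},\qquad t=\lfloor\epsilon d/200\rfloor,\qquad\eta=q^{-4}.
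$$
Then $d\le q$, and $q$ is large. We first find cheap networks whose outputs have nearly vanishing low-order correlations.

**Lemma 4.** *With probability at least $1-1/n$, we have $\max_i\|x_i\|_2\le2q$, and there is a random vector $z$ with finite support $Z\subseteq[-1,1]^n\cap q^9\mathcal B$ such that:*

- *$\mathbb Ez_i^2\ge1/3$ for every $i$;*
- *$|\mathbb Ez^\alpha|\le e^{-q^2/4}$ for every monomial $z^\alpha$ of degree at most $4t$ in which some exponent is odd.*

Fix such $X$ and $z$. Let $y$ be uniform on $\{-1,1\}^n$ and independent of $z$. Define
$$
W(y,z)=\sum_{|U|\le2t}\eta^{|U|}y_Uz_U,\qquad\mathcal L(F)=\mathbb E_{y,z}\big[W(y,z)F(y,z)\big].
$$
Without the truncation, $W$ would be the density of independent labels with means $\eta z_i$.

The sum has at most $(n+1)^{2t}\le q^q$ terms. Put $\zeta=q^qe^{-q^2/4}\le e^{-q}$. By Lemma 4, for every $y$ and $i$,
$$
|\mathbb E_zW-1|\le\zeta,\qquad y_i\,\mathbb E_z[Wz_i]\ge\eta/3-\zeta. \tag{4}
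$$
For every $z$, we also have
$$
\mathbb E_y[Wy_i]=\eta z_i. \tag{5}
$$

Although $W$ takes negative values, $\mathcal L$ is almost nonnegative on matrices with a small PSD factorization.

**Proposition 2.** *If $F:\{-1,1\}^n\times Z\to[0,\Delta]$ has a PSD factorization of order at most $S_0+1$, then $\mathcal L(F)\ge-\Delta n^{-3}$.*

Lemma 4 and Proposition 2 are proved in Appendix C. We now deduce Theorem 3.

### 4.1 Relaxations

Let $Y$ be the set of labelings $y$ for which $q^9K$ misses the open orthant
$$
\{k:y_ik_i>\eta/6\text{ for all }i\}.
$$
For each $y\in Y$, a separating hyperplane gives a probability vector $\mu(y)$ with
$$
\sum_i\mu_i(y)y_ik_i\le\eta/6\qquad\text{for all }k\in q^9K.
$$
Define $F(y,z)=\eta/6-\sum_i\mu_i(y)y_iz_i$ for $y\in Y$, and $F(y,z)=0$ otherwise. Since $Z\subseteq q^9K$, the entries of $F$ lie in $[0,2]$, and Lemma 1 factorizes $F$.

By Proposition 2 and (4),
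$$
-2n^{-3}\le\mathcal L(F)\le\Pr(Y)\Big(\frac\eta6-\frac\eta3+2\zeta\Big)\le-\frac\eta7\Pr(Y).
$$
Hence $\Pr(Y)\le1/n$. Every $y\notin Y$ satisfies
$$
P_K(y)\le6q^9/\eta=6q^{13}<n^{3\epsilon/4}.
$$

On the other hand, (2) gives $\mathbb Eh(y)\le4q\sqrt n$. By Markov's inequality and (1), with probability at least $1-1/q$,
$$
P(y)\ge\sqrt n/(4q^2)\ge n^{1/2-\epsilon/4}.
$$
This proves part (a). ∎

### 4.2 Restrictions

Let $v(z)=\sup_{k\in K}z^Tk$, which is nonnegative. For each $z\in Z$, choose $k(z)\in K$ with $z^Tk(z)\ge v(z)-1$.

Since $K\subseteq\mathcal B$, the affine function $k\mapsto h(y)-y^Tk$ is nonnegative on $K$. Lemma 1 therefore factorizes
$$
F(y,z)=h(y)-y^Tk(z)\in[0,4qn].
$$
By Proposition 2, (4) and (5),
$$
-1\le\mathcal L(F)\le(1+\zeta)\,4q\sqrt n-\eta\,\mathbb E\big[z^Tk(z)\big].
$$
It follows that $\mathbb Ev(z)\le6q^5\sqrt n$. So $v(z)\le36q^5\sqrt n$ with probability at least $5/6$.

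Since $\|z\|_2^2\le n$ and $\mathbb E\|z\|_2^2\ge n/3$, we have $\|z\|_2^2\ge n/6$ with probability at least $1/5$. Choose $z\in Z$ with both properties. It is the output of a network with $R(\Theta)\le q^9\le n^{\epsilon/2}$.

If $k\in\tau K$ and $\|k-z\|_2^2\le\|z\|_2^2/2$, then
$$
n/24\le z^Tk\le36\,\tau q^5\sqrt n.
$$
Thus $\tau\ge n^{1/2-\epsilon/2}$, which proves part (b). ∎

## 5 The exact exponent for general datasets

For second-order cone programs, we can identify the constant in the exponent. In this section, implied constants depend on $d$ and $r$.

**Theorem 4.** *Fix $d\ge1$ and $r\ge1$. For infinitely many $n$, there is $X\in\mathbb R^{n\times(d+1)}$ with*
$$
S_{\rm soc}(X,r)=\Omega\big(n^d/(\log n)^{6d^2+2}\big).
$$

We use a dataset for which a linear image of $\mathcal B$ contains many almost orthogonal sign vectors.

**Lemma 5.** *Let $N$ be large and $M=\lceil\log^6N\rceil$. There are a matrix $X$ with $n=\Theta(N\log^{6d}N)$ rows, a linear map $\Pi:\mathbb R^n\to\mathbb R^M$, and a set $Z\subseteq\{-1,1\}^M\cap\Pi\mathcal B$ of $V=N^d$ vectors such that:*

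- *$|z^Tz'|\le\delta M$ for distinct $z,z'\in Z$, where $\delta=O(\log^{-5/2}N)$;*
- *$\mathbb E\,h(\Pi^Ty)=O(\sqrt{M\log N})$ for uniform $y\in\{-1,1\}^M$, and $h(\Pi^Ty)\le2M$ for every such $y$.*

We now prove Theorem 4. Suppose that $\mathcal B\subseteq K\subseteq r\mathcal B$ and that $K$ has a second-order cone lift of size $S$. By Lemma 1, for $y\in\{-1,1\}^M$ and $z\in Z$,
$$
F(y,z):=r\,h(\Pi^Ty)-y^Tz=\sum_{i=1}^p\operatorname{tr}\big(A_i(y)B_i(z)\big),
$$
with $p\le S+1$ blocks of order at most two. We may assume that $p\le V$. Applying Lemma 1(b) to each block gives $\operatorname{tr}A_i\le3rM$ and $\operatorname{tr}B_i\le2$.

Let $y$ and $z$ be independent and uniform. Replace each $A_i$ by $A_i+I/V$. This adds to $F$ a function of $z$ alone, with values in $[0,2]$. Call the result $F'$. Since $h$ is even,
$$
\mathbb E\big[F'(y,z)\,y^Tz\big]=-M,\qquad\bar h:=\max_z\mathbb E_yF'(y,z)=O(\sqrt{M\log N}). \tag{6}
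$$

Change basis in each block so that $\mathbb EA_i=I$. The previous mean was at least $I/V$, so now $\operatorname{tr}A_i\le\Gamma:=3rMV+2$. Put $b_i(z)=\operatorname{tr}B_i(z)$ and $\beta_i=\mathbb Eb_i$. Then
$$
\sum_ib_i(z)=\mathbb E_yF'(y,z)\le\bar h.
$$

An entry $g$ of $A_i$ satisfies $\mathbb E|g|\le2$ and $|g|\le\Gamma$. For a unit vector $a$ and any $\lambda>0$, Cauchy–Schwarz and Hoeffding's inequality give
$$
\mathbb E[g\,a^Ty]\le2\lambda+\Gamma\Pr(|a^Ty|>\lambda)^{1/2}\le2\lambda+\sqrt2\,\Gamma e^{-\lambda^2/4}.
$$
Taking $\lambda=2\sqrt{\log\Gamma}$ yields
$$
\|\mathbb E[g(y)y]\|_2=O(\sqrt{\log N}). \tag{7}
$$

An entry $g'$ of $B_i$ satisfies $|g'|\le b_i\le\bar h$. Expanding the square and separating the diagonal terms gives
$$
\|\mathbb E[g'(z)z]\|_2^2\le M\big(\delta\beta_i^2+\bar h\beta_i/V\big). \tag{8}
$$

Each trace $\operatorname{tr}(A_iB_i)$ is a sum of at most four products $g(y)g'(z)$. Moreover, $\sum_i\beta_i\le\bar h$ and $\sum_i\sqrt{\beta_i}\le\sqrt{p\bar h}$. Combining (6), (7) and (8), we obtain
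$$
M\le O(\sqrt{M\log N})\,\bar h\big(\sqrt\delta+\sqrt{p/V}\big)=O(M\log N)\big(\sqrt\delta+\sqrt{p/V}\big).
$$
Since $\sqrt\delta\log N\to0$, it follows that $p=\Omega(N^d/\log^2N)$. Substituting $N=\Omega(n/\log^{6d}n)$ proves Theorem 4. ∎

## 6 Conclusion

The exponential size of the convex formulation of ReLU training is necessary. On Gaussian data with enough samples, no semidefinite formulation of size $n^{o(d)}$ improves on the ratio $\sqrt n$ of a single ellipsoid by a power of $n$. In every fixed dimension, listing the activation patterns gives a second-order cone program of essentially optimal worst-case size.

These results concern the size of formulations built from $X$. They do not bound the running time of arbitrary algorithms. They also do not cover programs built around a given labeling, such as the one in [1] for negatively correlated classes.

We have not optimized the constants. The correct dependence on $\epsilon$ in Theorem 3 remains open, as does the exact exponent for semidefinite programs in fixed dimension.

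## Appendix A. Proofs in Section 2

### A.1 Proof of Proposition 1

We use the construction of [2]. The hyperplanes $x_i^Tu=0$ divide $\mathbb R^{d+1}$ into at most $2n^d$ full-dimensional closed cones $C_j$. On $C_j$ we have $(Xu)_+=D_jXu$ for a diagonal $0/1$ matrix $D_j$. Hence
$$
\mathcal B=\Big\{\sum_jD_jX(u_j-u_j'):\ u_j,u_j'\in C_j,\ \sum_j\big(\|u_j\|_2+\|u_j'\|_2\big)\le1\Big\}.
$$
Each of the at most $4n^d$ vectors needs $n$ linear inequalities and one PSD block of order $d+2$. The sum of the norms needs one more inequality. This gives the first bound.

Only the inequalities defining facets of the $C_j$ are needed. Each hyperplane is divided into at most $2n^{d-1}$ facets, and each facet belongs to two cones. This gives $S_{\rm soc}(X,1)=O(n^d)$.

Finally, $\mathcal B$ is centrally symmetric. John's theorem [25], applied in its span, gives an ellipsoid $K$ with $\mathcal B\subseteq K\subseteq\sqrt n\,\mathcal B$. An ellipsoid has a lift of size $n+1$. ∎

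### A.2 Proof of Lemma 1

(a) Replace $\mathcal C$ by its smallest face containing $\mathcal C\cap\mathcal A$, and work in the span of that face. The face is again a product of PSD cones, of no larger orders, and $\mathcal A$ meets its relative interior.

Strong conic duality gives $c_i\ge0$ and a block-diagonal $A_i'\succeq0$ such that
$$
\ell_i(\pi(G))=c_i+\operatorname{tr}(A_i'G)
$$
for every feasible $G$. Choose feasible $G_j$ with $\pi(G_j)=k_j$. Set $A_i=A_i'\oplus c_i$ and $B_j=G_j\oplus1$.

(b) Compress all matrices to the span of the ranges of the $B_j$. Let $\bar B$ maximize the determinant over $\operator{conv}\{B_j\}$. Replace $A_i$ by $\bar B^{1/2}A_i\bar B^{1/2}$ and $B_j$ by $\bar B^{-1/2}B_j\bar B^{-1/2}$.

First-order optimality of $\log\det$ gives $\operatorname{tr}B_j\le s$. The identity is now a convex combination of the $B_j$, so $\operatorname{tr}A_i\le\Delta$. ∎

## Appendix B. Proofs in Section 3

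### B.1 Proof of Lemma 2

**Decomposition into squares.** Let $\rho=(1-\gamma)^{1/J}\le e^{-\gamma/J}$ and $A_0=A$. For $j=1,\dots,J$, define
$$
H_j=2^{j-1}T_\rho A_{j-1},\qquad A_j=T_\rho A_{j-1}-H_j^2 .
$$
We claim that $0\preceq A_j\preceq4^{-j}I$ pointwise. By induction, $G=4^{j-1}T_\rho A_{j-1}$ satisfies $0\preceq G\preceq I$, since $T_\rho$ is an averaging operator. The claim then follows from $A_j=4^{1-j}(G-G^2)$.

Iterating $T_\rho A_{j-1}=H_j^2+A_j$ gives
$$
T_{1-\gamma}A=\sum_{j=1}^JT_{\rho^{J-j}}(H_j^2)+A_J. \tag{9}
$$
Put $m_j=2^{1-j}\sqrt s$. The bound on $A_{j-1}$ and Parseval's identity give
$$
\|H_j(y)\|_F\le m_j,\qquad\sum_U\rho^{-2|U|}\|\widehat H_j(U)\|_F^2\le m_j^2. \tag{10}
$$

**Random restriction.** Let $\sigma$ have independent signs of mean $\rho^{J-j}$, and let $y'$ be uniform outside $Q$. Define a random function of the coordinates in $Q$ by
$$
G_j(y|_Q)=H_j\big(\sigma\odot(y|_Q,y')\big),\qquad L_j=G_j^{\le t}.
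$$
By (9),
$$
A^Q=\sum_j\mathbb E_{\sigma,y'}G_j^2+\mathbb E\big[A_J\mid y|_Q\big].
$$
The last term has $2$-norm at most $\sqrt s\,4^{-J}$. We take
$$
\Sigma^Q=\sum_j\mathbb E_{\sigma,y'}L_j^2.
$$

Averaging over $y'$ and using Parseval's identity,
$$
\mathbb E_{Q,\sigma,y'}\|G_j-L_j\|_2^2=\sum_U\Pr(|U\cap Q|>t)\,\|\widehat H_j(U)\|_F^2 .
$$
For $|U|=k$, a union bound and the inequality $x^te^{-x}\le t!$ give
$$
\rho^{2k}\Pr(|U\cap Q|>t)\le e^{-2\gamma k/J}\,\frac{k^t}{t!}\,\theta^t\le\Big(\frac{\theta J}{2\gamma}\Big)^t .
$$
By (10) and Jensen's inequality,
$$
\mathbb E\|G_j-L_j\|_2\le m_j\Big(\frac{\theta J}{2\gamma}\Big)^{t/2}. \tag{11}
$$

**Error in the squares.** Write $G_j^2-L_j^2=(G_j-L_j)G_j+L_j(G_j-L_j)$. The function $L_j^2$ has degree at most $2t$. So (3), Hölder's inequality and (10) give
$$
\begin{aligned}
\|(G_j^2)^{\le2t}-L_j^2\|_2&\le3^t\|G_j^2-L_j^2\|_{4/3}\\
&\le3^t\|G_j-L_j\|_2\big(\|G_j\|_4+\|L_j\|_4\big)\\
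&\le2\cdot27^{t/2}\,m_j\|G_j-L_j\|_2 .
\end{aligned}
$$
Take expectations, insert (11), and sum over $j$. Since $2\sum_jm_j^2\le3s$ and $27/2\le14$, the lemma follows. ∎

### B.2 Proof of Lemma 3

We use the following theorem [21, 22]. For every large $m_0$, there is a system of $\ell=O(m_0)$ equations $y_ay_by_c=\beta$, each on three distinct variables among $m_0$ signs, with two properties:

- every assignment violates at least a third of the equations;
- some pseudo-expectation of degree $\Omega(m_0)$ satisfies $\widetilde{\mathbb E}[y_ay_by_c]=\beta$ for every equation.

Introduce two signs $o_{+1},o_{-1}$, and two further signs $w_e,w_e'$ for each equation $e=(a,b,c,\beta)$. Define
$$
\Psi=(o_{+1}+o_{-1})^2+\frac1\ell\sum_e\big(y_a+y_b+y_c+o_\beta+2w_e+2w_e'\big)^2 .
$$
Then $\Psi(\mathbf 1)=4+64$ and $\mathbb E\Psi=2+12$.

If $o_{+1}=o_{-1}$, then $\Psi\ge4$. Otherwise, after flipping all signs if necessary, $o_\beta=\beta$. The sum $y_a+y_b+y_c+\beta$ lies in $\{0,\pm4\}$ when $e$ holds, and in $\{\pm2\}$ when it fails. The minimum of the square for $e$ over $w_e,w_e'$ is therefore $2(1-\beta y_ay_by_c)$. Hence $\Psi\ge4/3$.

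Extend $\widetilde{\mathbb E}$ by substituting $o_\beta=\beta$ and minimizing choices of $w_e,w_e'$. These choices are sign-valued functions of three variables, so the degree of the pseudo-expectation falls by a factor of at most three. The extension satisfies $\widetilde{\mathbb E}\Psi=0$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 4

Since $d\le q$, a standard Gaussian vector in $\mathbb R^d$ has norm greater than $q$ with probability at most $e^{-q^2/3}$.

For a nonzero $\sigma\in\mathbb Z^n$, the vector $\sum_i\sigma_i\xi_i$ has independent Gaussian coordinates of variance at least one. Its norm is less than $1/q$ with probability at most $q^{-d}$. The number of $\sigma$ with $\|\sigma\|_1\le4t$ is at most $(2n+1)^{4t}\le n^{5t}\le q^{d/2}$.

Thus, except with probability $ne^{-q^2/3}+q^{-d/2}\le1/n$,
$$
\max_i\|\xi_i\|_2\le q,\qquad\Big\|\sum_i\sigma_i\xi_i\Big\|_2\ge\frac1q\quad\text{whenever }0<\|\sigma\|_1\le4t. \tag{12}
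$$

Assume (12). Draw $w\sim\mathcal N(0,q^4I_d)$ and set $z_i=\cos(w^T\xi_i)$. Then $\mathbb Ez_i^2\ge1/2$.

A monomial $z^\alpha$ is an average of terms $\cos(w^T\sum_i\sigma_i\xi_i)$ with $|\sigma_i|\le\alpha_i$ and $\sigma_i\equiv\alpha_i\pmod2$. If some exponent is odd, every such $\sigma$ is nonzero. For degree at most $4t$, (12) therefore gives $|\mathbb Ez^\alpha|\le e^{-q^2/2}$.

Now condition on $\|w\|_2\le q^3$. This changes each moment by at most $2e^{-q^2/3}$, so both moment bounds of the lemma hold.

Choose a multiple $L$ of $2\pi$ in $[q^4,2q^4]$. Since $|w^T\xi_i|\le L$, Taylor's formula at $-L$ gives
$$
z_i=\big(x_i^T(0,1)\big)_+-\int_{-L}^L\big(x_i^T(w,-b)\big)_+\cos b\,db .
$$
Each vector $(w,-b)$ has norm at most $2L$. As $\mathcal B$ is compact, convex and symmetric, $z\in(1+4L^2)\mathcal B\subseteq q^9\mathcal B$.

Only finitely many moments are involved. By Carathéodory's theorem, a finitely supported distribution of such vectors has the same moments. ∎

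### C.2 Proof of Proposition 2

By Lemma 1(b), write $F(y,z)=\Delta\operatorname{tr}(A(y)B(z))$ with $0\preceq A\preceq I$, $B\succeq0$ and $\operatorname{tr}B\le s$, where $s\le2S_0$ bounds the order. Extend functions on the cube multilinearly to $[-1,1]^n$. By the definition of $W$,
$$
\mathcal L(F)=\Delta\,\mathbb E_z\operatorname{tr}\big((T_\eta A)^{\le2t}(z)\,B(z)\big).
$$

Apply Lemma 2 with $\gamma=1/2$ and $J=\lceil q^2\rceil$. Let $Q$ contain each index independently with probability $\theta=2\eta$. Then $\mathbb E_QA^Q=T_\eta A$ and $14\theta J/\gamma\le1/q$. With $\Sigma=\mathbb E_Q\Sigma^Q$, we obtain
$$
(T_\eta A)^{\le2t}=\Sigma+G,\qquad\deg G\le2t,\qquad\|G\|_2\le4sq^{-t/2}.
$$

The matrix $\Sigma(z)$ is a convex combination of values of $\Sigma$ on the cube. It is therefore PSD, and its contribution to $\mathcal L(F)$ is nonnegative.

To bound the contribution of $G$, consider the matrix $(\mathbb E[z_Uz_{U'}])_{|U|,|U'|\le2t}$. Its diagonal entries are at most one. By Lemma 4, the off-diagonal entries in each row have absolute sum at most $\zeta$. Its operator norm is thus at most two, so
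$$
\mathbb E_z\|G(z)\|_F^2\le2\|G\|_2^2.
$$
Since $\|B(z)\|_F\le s$, it follows that $\mathcal L(F)\ge-6\Delta s^2q^{-t/2}$.

Finally, $t\ge\epsilon d/400$ gives $q^{t/2}\ge n^{\epsilon^2d/16000}\ge S_0^6$, and the lower bound on $d$ gives $S_0\ge n$. Hence
$$
\mathcal L(F)\ge-24\Delta S_0^{-4}\ge-\Delta n^{-3}.\qquad∎
$$

## Appendix D. Proofs in Section 5

### D.1 Proof of Lemma 5

**The sign vectors.** For $j\in[M]$, let $a_j=(1,j,\dots,j^{d-1})$. Put $L=dM^{d-1}N$, so that $a_j^Tu\in[L]$ for all $u\in[N]^d$.

Let $\phi_j:\mathbb R\to[-1,1]$ take independent uniform signs at $1,\dots,L$, vanish at all other integers, and be linear between consecutive integers. Define
$$
z(u)=\big(\phi_j(a_j^Tu)\big)_{j\in[M]},\qquad Z=\{z(u):u\in[N]^d\}.
$$
For distinct $u,u'\in[N]^d$, the expression $a_j^T(u-u')$ is a nonzero polynomial in $j$ with fewer than $d$ zeros. For all other $j$, the products $z_j(u)z_j(u')$ are independent uniform signs.

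By Hoeffding's inequality and a union bound, we can fix the $\phi_j$ so that
$$
|z(u)^Tz(u')|=O(\sqrt{M\log N})
$$
for every such pair. This proves the first property and shows that $|Z|=N^d$.

**The dataset.** Write $\phi_j(s)=\sum_{b=0}^{L+1}c_{jb}(s-b)_+$. Since $\phi_j$ has compact support,
$$
\sum_bc_{jb}=\sum_bb\,c_{jb}=0. \tag{13}
$$
Take the $n=M(L+2)$ rows $x_{jb}=(dNa_j,-b)$, and let $(\Pi k)_j=2\sum_bc_{jb}k_{jb}$.

By (13), the map $(w,w_0)\mapsto\Pi(X(w,w_0))_+$ is even and vanishes when $w_0=0$. For $w_0\ne0$, it equals
$$
2|w_0|\,z(dNw/w_0).
$$
For $u\in[N]^d$, the vector $(w,w_0)=\frac12(u/(dN),1)$ has norm at most one. Hence $Z\subseteq\Pi\mathcal B$. The same formula gives
$$
h(\Pi^Ty)\le2\sup_{u\in\mathbb R^d}|y^Tz(u)|\le2M .
$$

The map $z$ is bounded, and it is affine on each cell of the arrangement of the $n$ hyperplanes $a_j^Tu=b$. No cell contains a line, because $a_1,\dots,a_d$ are linearly independent. The supremum is therefore attained at one of at most $n^d$ vertices. The maximal inequality for subgaussian variables now gives
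$$
\mathbb E\,h(\Pi^Ty)\le2\sqrt{2M\log(2n^d)}.
$$
This proves the second property. ∎
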